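\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Robust Outcomes of Finite Action Evidence Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual prediction in an evidence game is the outcome of the receiver's optimal deterministic mechanism, and the usual justification is that the sender leans toward the truth. We ask when this commitment outcome follows from robustness alone. Consider a finite game in which the sender wants a high action, the receiver's payoff satisfies single crossing, and the commitment outcome is unique, as it is generically. If the disclosure relation is a preorder, it is the only outcome that survives all small independent payoff disturbances. If the receiver has two actions, then under any evidence structure it is the only outcome that survives all small canonical elaborations, which allow arbitrary higher-order uncertainty about rare committed types. With two actions and a suitable information structure, an arbitrarily small chance of being committed even gives the receiver nearly his commitment payoff in every equilibrium of the one-shot game. The restriction to two actions is sharp. For every binary-state receiver with three or more nonredundant actions, there is an open set of games with four partially ordered pieces of evidence in which no outcome survives all small elaborations.

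\medskip
\noindent\textsc{JEL Codes:} C72, D82, D83
\end{abstract}

\section{Introduction}

A drug company that seeks approval decides which of its studies the regulator will see. It cannot invent a study, but it can leave one out, and the regulator must read each submission with this in mind. Evidence games model such situations. A sender who wants a high action presents part of her evidence, and a receiver then acts.

These games typically have several equilibrium outcomes, and the literature has largely settled on one of them. Glazer and Rubinstein (2006) show for two actions, and Sher (2011) for concave payoffs, that the outcome of the receiver's best rule under commitment is also an equilibrium outcome.\footnote{Ben-Porath, Dekel, and Lipman (2019) obtain a result of this kind with several senders.} We call the outcome of the best deterministic rule the \emph{commitment outcome}.

Why should this equilibrium be played rather than another? Hart, Kremer, and Perry (2017), henceforth HKP, give an answer when the disclosure relation is reflexive and transitive, a case we call \emph{ordered evidence}. They select the commitment outcome by truth-leaning: an indifferent sender reveals everything, and an unexpected message is believed to be the whole truth. Other foundations let groups of sender types make credible announcements (Bertomeu and Cianciaruso, 2018; Gao, 2022; Gieczewski and Titova, 2026). Each approach adds a hypothesis about how ties are broken or how deviations are understood.

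Jiang (2022) shows that truth-leaning equilibria may not exist when the receiver has finitely many actions, and argues that a prediction should allow for small uncertainty about payoffs. That paper adds a private shock to the receiver's payoff, imposes truth-leaning in the disturbed game, and recovers the commitment payoff in the limit. The shock restores existence, but truth-leaning is still assumed. This suggests a more basic question. Suppose we drop the assumption and ask only that a prediction survive \emph{every} small uncertainty. Is any prediction left, and is it the commitment outcome?

We answer this question for two standard kinds of uncertainty. Throughout, the game is finite and the receiver's payoff satisfies a single crossing condition, which is vacuous with two actions. For this summary, suppose also that the commitment outcome is unique. This is the generic case, and the theorems cover ties as well.

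First, let the players receive independent private payoff shocks, as in Harsanyi (1973). With ordered evidence and any number of actions, the commitment outcome is the only outcome that survives all small disturbances (Theorem \ref{thm:disturb}). The perturbations of HKP and Jiang are particular disturbances. Whichever small disturbance an analyst uses in their place, it has an equilibrium near the same outcome.

Second, let the players have correlated information, independent of the evidence, about a rare event in which one of them is committed to a strategy. These are the canonical elaborations of Kajii and Morris (1997, 2020) and Ui (2001). With two actions, the commitment outcome is the only outcome that survives all small elaborations (Theorem \ref{thm:two}). This holds for \emph{every} evidence structure. It thus covers the general model of Glazer and Rubinstein, where truth-leaning need not be defined and inferior equilibria can be strict. Uniqueness comes from a reputation effect that needs no repetition. Under a suitable information structure, an arbitrarily small probability that the receiver is committed gives him almost his commitment payoff in every equilibrium.\footnote{Fudenberg and Levine (1989) obtain a bound of this form for a patient player in a repeated game. Our game is played once.}

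Third, the second result cannot be extended beyond two actions. Fix any receiver in Jiang's binary-state model who has at least three actions, each uniquely optimal at some belief. There is an open set of games with four pieces of ordered evidence in which \emph{no} outcome survives all small elaborations (Theorem \ref{thm:three}). The receiver's payoff may be concave, and the third action is never taken in any equilibrium of the original game.

The proofs use several existing ideas. Theorem \ref{thm:disturb} starts from the perturbation of HKP and continues its equilibria by the theorem of Browder (1960). The existence half of Theorem \ref{thm:two} rests on the observation that the receiver's payoff is a saddle function in the sense of Nora and Uno (2014). Given that observation, the argument is theirs and that of von Stengel and Koller (1997). The uniqueness half adds up incentive constraints between neighboring types, in the spirit of the potential argument of Frankel, Morris, and Pauzner (2003) and the local constraints of Brooks and Du (2024). Theorem \ref{thm:three} uses contagion along a chain of types, as in Rubinstein (1989). Kajii and Morris (1997) show that general games may lack a robust equilibrium. Our point is that this happens within the standard evidence model, as soon as there is a third action.

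Section 2 gives an example, Section 3 the model, and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

\section{A Simple Example}

A regulator can \emph{Reject} a drug, \emph{Restrict} it to some patients, or \emph{Approve} it. The company's payoffs from these actions are $-1,0,1$. The regulator's payoffs are $0,1,2$ if the drug is good and $0,-1,-4$ if it is bad. He therefore rejects when the probability of a good drug is below $\frac12$, approves when it is above $\frac34$, and restricts in between. His payoff is concave in the action in both states.

The company holds one of four dossiers. It can submit the whole dossier, or one of the two numbered studies alone if the dossier contains it. The number $\ell$ is large.
\begin{center}
\begin{tabular}{clcc}
Dossier & Contents & Relative frequency & $\Pr(\text{good})$\\ \hline
$g_1$ & study 1 & $1$ & $1$\\
$g_2$ & study 2 & $1$ & $1$\\
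$b$ & both studies and a bad follow-up & $4$ & $0$\\
$f$ & both studies and a fair follow-up & $\ell$ & $\frac34-\frac1\ell$
\end{tabular}
\end{center}

\subsection{Equilibria}

In one equilibrium, $f$ submits its whole dossier and obtains \emph{Restrict}, while $b$ submits each study with probability $\frac12$. A lone study then has posterior $\frac13$ and is rejected. This is the commitment outcome. In another equilibrium, $f$ also randomizes equally between the studies, and every dossier obtains \emph{Restrict}. No equilibrium uses \emph{Approve}.

\subsection{Small uncertainty}

A small reward for submitting the whole dossier destroys the pooling equilibrium. By Theorem \ref{thm:disturb}, no small independent payoff shocks destroy the commitment outcome. If \emph{Approve} is removed, then by Theorem \ref{thm:two} that outcome also survives higher-order uncertainty about rare committed types.

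\subsection{The unused action}

With \emph{Approve} available, higher-order uncertainty can start a contagion. Call a regulator \emph{lenient on study $i$} if he assigns a small but sufficient probability to $f$ submitting that study alone. Since $f$ is so common, he does not reject it.

\begin{enumerate}
\item Take two lenient regulators, one for each study, who mostly face a company that cannot tell them apart. In equilibrium, each rejects the study on which he is not lenient.
\item A company that is fairly sure of facing the regulator lenient on study 2 submits study 2 when it holds $b$.
\item A regulator who is fairly sure of facing this company regards study 1 as excellent news, and approves after seeing it.
\item A company that is fairly sure of facing this last regulator submits study 1 when it holds $f$. This does not change his decision, because $f$ is almost good enough for approval.
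\item But $f$ is far too good for rejection. A few such companies therefore make many further regulators lenient on study 1. The same happens for study 2.
\end{enumerate}

For large $\ell$, each round can double the mass of lenient regulators.\footnote{The conditions in Appendix \ref{app:three} hold for $\ell\ge 2\times10^7$, with $t=1/25$. We have not tried to optimize the constants.} An arbitrarily small seed then changes the outcome by a fixed amount.

\section{The Evidence Game}

A sender (she) privately observes evidence $e$, drawn from a finite set $E$ with probability $p(e)>0$, and sends a message. A receiver (he) sees the message and chooses an action from $A=\{a_1<\dots<a_K\}\subset\mathbb R$, where $K\ge2$.

\subsection{Evidence and disclosure}

A sender with evidence $e$ chooses from a nonempty finite set $M(e)$. Let $M=\bigcup_eM(e)$. Evidence is \emph{ordered} if $M(e)=\{m\in E:m\precsim e\}$ for a preorder $\precsim$ on $E$. In that case, $U\subset E$ is an \emph{upper set} if $m\in U$ and $m\precsim e$ imply $e\in U$. We assume ordered evidence only where we say so.

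\subsection{Payoffs}

The sender's payoff is the action $a$. The receiver's expected payoff given the evidence is $u(a,e)$. For $k<K$, let
\[
d_k(e)=p(e)\,[u(a_{k+1},e)-u(a_k,e)].
\]
Write $d_k(z)=\sum_ez(e)d_k(e)$ for weights $z\in\mathbb R_+^E$, and $d_k(Z)=\sum_{e\in Z}d_k(e)$ for $Z\subset E$. We maintain the following assumption.
\begin{description}
\item[(Single crossing)] For all nonzero $z\in\mathbb R^E_+$ and $k\le K-2$, if $d_k(z)\le0$ then $d_{k+1}(z)<0$.
\end{description}
Suppose each $e$ sends a given message with probability $z(e)$, where $z\neq0$. By single crossing, the receiver has either one optimal action or two adjacent ones. If a mixed best reply has mean $y$, then
\begin{equation}\label{eq:br}
y>a_k\ \Rightarrow\ d_k(z)\ge0,\qquad\qquad y<a_{k+1}\ \Rightarrow\ d_k(z)\le0 .
\end{equation}

The leading case is a \emph{binary-state receiver}. His payoff depends on his action and on whether the state is good or bad, and $\nu(e)$ is the probability of the good state given $e$. There are thresholds $0<\theta_1<\dots<\theta_{K-1}<1$ such that his gain from choosing $a_{k+1}$ over $a_k$ at belief $\mu$ is a positive multiple of $\mu-\theta_k$. This is the receiver of Jiang (2022) when no action is redundant, that is, when each is uniquely optimal at some belief.

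\subsection{Strategies, outcomes, and commitment}

Let $\sigma(m|e)$ and $\rho(a|m)$ denote the players' strategies. Given $\rho$, let $y(m)$ be the mean action after $m$, and let $Y(e)=\max_{m\in M(e)}y(m)$. Unless stated otherwise, equilibrium means (Bayesian) Nash equilibrium.

An \emph{outcome} $x$ specifies the distribution of the action given the evidence. We write $x_k(e)=\Pr(a>a_k\,|\,e)$ and measure distances in the maximum norm. Up to a constant, the receiver's payoff is
\[
V(x)=\sum_{k<K}\sum_{e\in E}d_k(e)x_k(e).
\]

A \emph{deterministic mechanism} is a map $\gamma:M\to A$. It gives evidence $e$ the action $\max_{m\in M(e)}\gamma(m)$. Let $X$ be the convex hull of the outcomes of these mechanisms, and let
\[
V^\star=\max_{x\in X}V(x),\qquad X^\star=\{x\in X:V(x)=V^\star\}.
\]
The elements of $X^\star$ are the \emph{commitment outcomes}. There is exactly one unless $u$ lies in a finite union of hyperplanes.

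\begin{lmm}\label{lem:nash}
The outcome of every equilibrium lies in $X$, and it gives the receiver $\sum_kd_k(\{e:Y(e)\ge a_{k+1}\})$. In particular, he has finitely many equilibrium payoffs.
\end{lmm}

\section{Robust Outcomes}

We consider two classes of perturbations, each with a notion of size $\varepsilon$. In both, $V$ is always computed with the original payoffs. Let $Z$ be a closed set of outcomes.
\begin{description}
\item[(Robust)] $Z$ is \emph{robust} to the class if, for every $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-perturbation has an equilibrium with outcome within $\delta$ of $Z$.
\item[(Forced)] $Z$ is \emph{forced} by the class if, for every $\delta>0$, some $\delta$-perturbation has all its equilibrium outcomes within $\delta$ of $Z$.
\end{description}
An outcome $x$ is robust if $\{x\}$ is. Every robust set meets every forced set. Hence an outcome that is both robust and forced is the only robust outcome, and it belongs to every robust set.

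\subsection{Disturbed games}

A \emph{disturbance} is a pair $\eta=(\eta_S,\eta_R)$ of Borel probability measures on $\mathbb R^{E\times M\times A}$. Each player $i$ privately observes a shock $\xi$ drawn from $\eta_i$, and $\xi(e,m,a)$ is added to that player's payoff. The two shocks and the evidence are independent. It is an \emph{$\varepsilon$-disturbance} if each $\eta_i$ assigns probability at least $1-\varepsilon$ to $\|\xi\|_\infty\le\varepsilon$. This class contains Jiang's receiver shocks and HKP's reward for truth-telling. It also allows disclosure costs and a taste for concealment.

\begin{thm}\label{thm:disturb}
If evidence is ordered, $X^\star$ is robust to disturbances and is forced by disturbances. In particular, if the commitment outcome is unique, it is the only outcome robust to disturbances.
\end{thm}

The proof first shows that all equilibria of HKP's perturbation are nearly optimal for the receiver, although with finitely many actions their limits need not be truth-leaning. It then deforms this perturbation into an arbitrary small disturbance. Along the way the receiver's payoff stays near the finite set in Lemma \ref{lem:nash}, so a connected branch of equilibria cannot leave the neighborhood of $V^\star$.

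Purifiable truthful equilibria give the receiver $V^\star$ (Jiang, 2022, Section 4.5), so their outcomes lie in $X^\star$ by Lemma \ref{lem:nash}. When $X^\star$ is a singleton, Theorem \ref{thm:disturb} thus characterizes their outcome without reference to truth-leaning.

The theorem fails without ordered evidence. Let $K=2$, and let there be three pieces of evidence with $d_1$-values $3$, $-1$, and $-2$. The first can send $m_1$ or $m_2$, the second only $m_1$, and the third only $m_2$. The optimal mechanism takes the high action only after $m_1$, and $V^\star=2$. There is also an equilibrium with payoff $1$, in which the first sends $m_2$ and the high action follows only $m_2$. This equilibrium is strict, so it survives all small disturbances. Removing it takes correlated information.

\subsection{Elaborations with two actions}

An \emph{elaboration} consists of at most countable sets $S$ and $R$ of sender and receiver types, and a common prior $P$ on $S\times R$ under which every type has positive probability. The pair of types is independent of the evidence, and each player observes his or her own type. A type is either \emph{normal}, with the original payoffs, or \emph{committed} to some strategy. It is an \emph{$\varepsilon$-elaboration} if both players are normal with probability at least $1-\varepsilon$. These are the canonical elaborations of the strategic form of the game.\footnote{A type committed to a mixed strategy can be split into types committed to pure strategies. Kajii and Morris (1997) also allow non-normal types with arbitrary payoffs. Robustness to that larger class is more demanding in general (Takahashi, 2020; Hoshino and Ui, 2026), and we do not claim it. Theorem \ref{thm:two}(ii) and Theorem \ref{thm:three} carry over to the larger class automatically.}

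When $K=2$, call the actions reject and accept, write $d=d_1$, and let $D=\sum_e|d(e)|$.

\begin{thm}\label{thm:two}
Let $K=2$, and let the message sets be arbitrary.
\begin{enumerate}
\item[(i)] Every $\varepsilon$-elaboration has an equilibrium with $V\ge V^\star-2D\varepsilon$.
\item[(ii)] For every $\delta>0$, there is a finite $\delta$-elaboration in which every equilibrium has $V\ge V^\star-\delta$. In it, the sender is always normal, and all committed receivers follow the same optimal deterministic mechanism.
\end{enumerate}
Moreover, $X^\star$ is robust to elaborations and is forced by elaborations. If the commitment outcome is unique, it is the only outcome robust to elaborations.
\end{thm}

Call evidence \emph{good} if $d(e)>0$ and \emph{bad} if $d(e)<0$. A sender with good evidence acts so as to raise $V$, and one with bad evidence so as to lower it. The receiver and the good senders thus form a team against one adversary. The team can nearly guarantee $V^\star$ by ignoring its information, and this leads to part (i).

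For part (ii), each player observes a number, and the receiver is committed when his number is far from zero. The receiver and the good senders cannot gain by imitating a slightly more distant type. The bad senders cannot gain by imitating a slightly nearer one. Together, these constraints say that scaling up both numbers does not raise $V$, to first order.

We spread the gap between the two numbers over many orders of magnitude, so that scaling barely changes its distribution. Scaling then takes a proportional slice of probability from everywhere and moves it to a region where the sender knows that the receiver is committed. There he earns $V^\star$. Since the move does not raise his payoff, he must already earn almost $V^\star$ on average.

\subsection{Elaborations with three or more actions}

With three actions, the same evidence can be good news for one comparison and bad news for the next. The senders no longer divide into allies and adversaries, and robustness can fail altogether.

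\begin{thm}\label{thm:three}
Fix any binary-state receiver with $K\ge3$. Let $E=\{g_1,g_2,b,f\}$ be ordered so that $g_1$ and $g_2$ lie below both $b$ and $f$, with no other distinct elements comparable. There is a nonempty open set of $(p,\nu)$ for which the commitment outcome is unique and no outcome is robust to elaborations.
\end{thm}

The proof uses only finite elaborations in which the sender is normal, apart from vanishing trembles. Combining Theorems \ref{thm:two} and \ref{thm:three} gives an exact boundary.

\begin{cor}
Fix a binary-state receiver. The set $X^\star$ is robust to elaborations in every game with this receiver if and only if he has two actions. The same is true if only games with ordered evidence are considered.
\end{cor}

It matters in Theorem \ref{thm:two} that a normal receiver's standard of proof is known. Consider a receiver with two actions whose private threshold is $\theta_1$ with probability $(a_2-a_1)/(a_3-a_1)$ and $\theta_2$ otherwise, independently of everything else. After an affine rescaling, his acceptance probabilities at each belief are exactly the mean actions of a receiver with three actions. The two elaborations in the proof of Theorem \ref{thm:three} are analyzed only through mean actions, so they rule out a robust outcome for this receiver too.

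\section{Conclusion}

Robustness alone selects a unique commitment outcome in two settings: ordered evidence under independent payoff disturbances, and accept-or-reject decisions with any evidence under canonical elaborations. With three actions, higher-order uncertainty can leave no robust outcome, even when evidence is ordered and the receiver's payoff is concave.

Two questions remain open. We do not know whether the robustness in Theorem \ref{thm:two} extends to elaborations that are not canonical. Nor do we know whether the conclusion of Theorem \ref{thm:three} holds, for some evidence structure, when the receiver has a continuum of actions and quadratic loss.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:nash}}

Evidence $e$ sends only messages with $y(m)=Y(e)$. After such a message the receiver mixes over at most two adjacent actions, so the mean determines the mixture. Hence
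\[
x_k(e)=\int_0^1\mathbf 1\{Y(e)>a_k+\tau(a_{k+1}-a_k)\}\,d\tau .
\]
For $\tau\in(0,1)$, define $\gamma_\tau$ by letting $\gamma_\tau(m)>a_k$ if and only if $y(m)>a_k+\tau(a_{k+1}-a_k)$. The integrand is the outcome of $\gamma_\tau$, so $x\in X$.

If $a_k<c<a_{k+1}$, sum \eqref{eq:br} over the on-path messages with $y(m)=c$. This gives $d_k(\{e:Y(e)=c\})=0$. Therefore $\sum_ed_k(e)x_k(e)=d_k(\{e:Y(e)\ge a_{k+1}\})$. \qed

\subsection{Proof of Theorem \ref{thm:disturb}}

\emph{Step 1: Aggregate best replies.} Averaging a player's strategy over the shock gives a distribution $q_i$ over his or her finitely many pure strategies. By independence, incentives and the outcome depend on strategies only through $q=(q_S,q_R)$. Let $BR_i(\xi,q_{-i})$ be the set of pure best replies under shock $\xi$. Let $\Phi(\eta,q)$ be the set of profiles $q'$ such that
\[
q_i'(C)\ge\eta_i\{\xi:BR_i(\xi,q_{-i})\subset C\}
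\]
for both players and all sets $C$ of pure strategies. By the supply--demand theorem (Gale, 1957), these inequalities hold exactly when $q_i'$ can be generated by drawing $\xi$ and then mixing over $BR_i(\xi,q_{-i})$. So the equilibria under $\eta$ correspond to the fixed points of $\Phi(\eta,\cdot)$.

The values of $\Phi$ are nonempty, compact, and convex. The set $\{(\xi,q_{-i}):BR_i(\xi,q_{-i})\subset C\}$ is open. By the portmanteau theorem, $\Phi$ therefore has a closed graph when disturbances carry the weak topology. In particular, as $\varepsilon\to0$, every limit of equilibria of $\varepsilon$-disturbances is an equilibrium of the original game.

\medskip
\emph{Step 2: One particular disturbance.} Define $\eta^\varepsilon$ as follows. The receiver has no shock. The sender gains a bonus when $m=e$. The bonus is $\varepsilon$ with probability $1-\varepsilon$, and $a_K-a_1+1$ with probability $\varepsilon$.

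Fix an equilibrium under $\eta^\varepsilon$, with aggregate strategies $(\sigma,\rho)$. Then $\sigma(e|e)\ge\varepsilon$, so \eqref{eq:br} applies to every message. Call $e$ \emph{short} if $y(e)<Y(e)$. We use three facts.
\begin{enumerate}
\item[(a)] If $\sigma(m|e)>0$ and $m\ne e$, then $e$ is short and $y(m)=Y(m)=Y(e)$. Indeed, the bonus gives $y(e)<y(m)=Y(e)$, and transitivity gives $Y(m)\le Y(e)$.
\item[(b)] If $e$ is short, then by (a) only $e$ sends the message $e$. So $y(e)>a_k$ implies $d_k(e)\ge0$, and $y(e)<a_{k+1}$ implies $d_k(e)\le0$.
\item[(c)] If $y(e)<Y(e)-\varepsilon$, then $\sigma(e|e)=\varepsilon$.
\end{enumerate}
Fix $k$ and $c$ with $a_k+\varepsilon<c<a_{k+1}$, and let $U=\{e:Y(e)>c\}$. We claim that, for every upper set $U'$,
\begin{equation}\label{eq:upper}
d_k(U)\ge d_k(U')-\varepsilon\sum_e|d_k(e)| .
\end{equation}

First let $Z=U'\setminus U$. Any evidence that sends a message in $Z$ lies in $Z$, by (a) and because $U'$ is an upper set. Every $m\in Z$ has $y(m)<a_{k+1}$. Summing \eqref{eq:br} over these messages gives $\sum_{e\in Z}\sigma(Z|e)d_k(e)\le0$. If $e\in Z$ and $\sigma(Z|e)<1$, then $e$ is short, and $d_k(e)\le0$ by (b). Hence $d_k(Z)\le0$.

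Next let $Z=U\setminus U'$. Evidence in $Z$ sends only messages in $Z$, again by (a) and because $U'$ is an upper set. Thus $d_k(Z)=\sum_{m\in Z}d_k(z_m)$, where $z_m(e)=\sigma(m|e)\mathbf 1\{e\in Z\}$. There are two cases.

Suppose $m\in Z$ is not short. Then $a_j<y(m)\le a_{j+1}$ for some $j\ge k$, and $d_j(\sigma(m|\cdot))\ge0$. Any $e\notin Z$ that sends $m$ is short and has $y(e)<y(m)\le a_{j+1}$, so $d_j(e)\le0$. Removing these senders leaves $d_j(z_m)\ge0$. Single crossing gives $d_k(z_m)\ge0$.

Suppose $m\in Z$ is short. Then $d_k(z_m)=\sigma(m|m)d_k(m)$. If $y(m)>a_k$, this is nonnegative by (b). Otherwise $y(m)<Y(m)-\varepsilon$, and it is at least $-\varepsilon|d_k(m)|$ by (c).

So $d_k(U\setminus U')\ge-\varepsilon\sum_e|d_k(e)|$, and \eqref{eq:upper} follows.

\medskip
\emph{Step 3: $X^\star$ is forced.} Take a convergent sequence of equilibria under $\eta^\varepsilon$ as $\varepsilon\to0$. Its limit is an equilibrium of the original game. Let $Y$ refer to the limit, and let $U_k=\{e:Y(e)\ge a_{k+1}\}$. Choose $c\in(a_k,a_{k+1})$ above every value of $Y$ that is less than $a_{k+1}$. Far along the sequence, the set $U$ of Step 2 equals $U_k$. By \eqref{eq:upper}, $d_k(U_k)\ge d_k(U')$ for every upper set $U'$.

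Under any deterministic mechanism, the evidence that obtains more than $a_k$ forms an upper set. Hence $\sum_kd_k(U_k)\ge V^\star$, and by Lemma \ref{lem:nash} the limit outcome is in $X^\star$. By compactness, all equilibrium outcomes under $\eta^\varepsilon$ approach $X^\star$ as $\varepsilon\to0$.

\medskip
\emph{Step 4: $X^\star$ is robust.} By Lemma \ref{lem:nash}, there is $\Delta>0$ such that every equilibrium of the original game has $V=V^\star$ or $V\le V^\star-3\Delta$. By Steps 1 and 3, the following holds for small $\varepsilon$. Every equilibrium of every $\varepsilon$-disturbance has $V>V^\star-\Delta$ or $V<V^\star-2\Delta$, and every equilibrium under $\eta^\varepsilon$ has $V>V^\star-\Delta$.

We use the following theorem (Browder, 1960; Mas-Colell, 1974). Let $Q$ be a nonempty compact convex subset of a Euclidean space, and let $\Psi:[0,1]\times Q\rightrightarrows Q$ have a closed graph and nonempty convex values. Then $\{(\lambda,q):q\in\Psi(\lambda,q)\}$ has a connected subset that meets both $\{0\}\times Q$ and $\{1\}\times Q$.

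Let $\eta$ be any $\varepsilon$-disturbance. Giving each player $i$ the shock distribution $(1-\lambda)\eta_i^\varepsilon+\lambda\eta_i$ defines an $\varepsilon$-disturbance for every $\lambda\in[0,1]$. Apply the theorem to $\Phi$ along this path. On the connected set, $V$ is continuous, avoids $[V^\star-2\Delta,V^\star-\Delta]$, and exceeds $V^\star-\Delta$ at $\lambda=0$. So $\eta$ has an equilibrium with $V>V^\star-\Delta$.

As $\varepsilon\to0$, every limit of such equilibria is an equilibrium of the original game with $V=V^\star$. Its outcome is in $X^\star$ by Lemma \ref{lem:nash}. Robustness follows by compactness. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Let $\gamma^\star$ be an optimal deterministic mechanism.

\medskip
\emph{Part (i).} Fix an $\varepsilon$-elaboration. Let $\rho$ collect the strategies of the normal receivers. Let $\sigma^G$ and $\sigma^B$ collect the choices of the normal senders at good and at bad evidence. Evidence with $d(e)=0$ affects neither $V$ nor the receiver's incentives, so we can assign it best replies at the end. The three strategy sets are compact and convex in the product topology. The payoff $V(\rho,\sigma^G,\sigma^B)$ is continuous, and affine in each argument. A profile is an equilibrium if $\rho$ and $\sigma^G$ each maximize $V$, and $\sigma^B$ minimizes it, given the other two arguments.

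Let $(\bar\rho,\bar\sigma^G)$ maximize $\min_{\sigma^B}V$, with value $v$. Suppose normal receivers follow $\gamma^\star$, and normal senders with good evidence send a message accepted by $\gamma^\star$ whenever they can. Then the payoff is at least $V^\star$ when both players are normal, and at least $-D$ otherwise. Since $|V^\star|\le D$, we get $v\ge V^\star-2D\varepsilon$.

It remains to complete $(\bar\rho,\bar\sigma^G)$ to an equilibrium, as in von Stengel and Koller (1997). Define
\[
J(\rho,\sigma^G;\sigma^B)=V(\rho,\bar\sigma^G,\sigma^B)+V(\bar\rho,\sigma^G,\sigma^B)-V(\bar\rho,\bar\sigma^G,\sigma^B).
\]
At the point $(1-\tau)(\bar\rho,\bar\sigma^G)+\tau(\rho,\sigma^G)$, the payoff against $\sigma^B$ is
\[
(1-\tau)V(\bar\rho,\bar\sigma^G,\sigma^B)+\tau J+\tau^2\,[V(\rho,\sigma^G,\sigma^B)-J]\ \ge\ (1-\tau)v+\tau J-4D\tau^2 .
\]
If $\min_{\sigma^B}J>v$ for some $(\rho,\sigma^G)$, a small $\tau$ would guarantee more than $v$. So $\max\min J\le v$.

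The function $J$ is continuous, affine in the pair $(\rho,\sigma^G)$, and affine in $\sigma^B$. By the minimax theorem (Sion, 1958), there is $\bar\sigma^B$ with $J(\rho,\sigma^G;\bar\sigma^B)\le v$ for all $(\rho,\sigma^G)$. Evaluating at $(\bar\rho,\bar\sigma^G)$ shows that $V(\bar\rho,\bar\sigma^G,\bar\sigma^B)=v$, so $\bar\sigma^B$ minimizes $V$. Evaluating at $(\rho,\bar\sigma^G)$ and $(\bar\rho,\sigma^G)$ shows that neither of the other arguments can raise $V$.

\medskip
\emph{Part (ii): The elaboration.} Let $\omega$ be a smooth probability density with compact support in $(-1,0)$. For $L>0$, define
\[
\psi(z)=\frac{1}{Lz}\,\omega\!\left(\frac{\log z}{L}\right)\quad\text{for }z>0,
\]
and $\psi(z)=0$ otherwise. This is a smooth probability density with compact support in $(0,1)$. The function $\zeta(z)=(z\psi(z))'$ satisfies $\int|\zeta|=L^{-1}\int|\omega'|$.

For $T>0$, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-T-1,T+1]$, and equal to $0$ outside $[-T-2,T+2]$. Let $I=\int\chi\ge2T$, and put
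\[
\pi(r,s)=\chi(r)\psi(r-s).
\]
Types $r$ and $s$ lie on the grid $\frac1n\mathbb Z$, and the prior is proportional to $\pi(r,s)$. Receivers with $|r|\ge T$ are committed to $\gamma^\star$. All other types are normal. As $n\to\infty$, $n^{-2}\sum\pi(r,s)\to I$, and the probability of commitment tends to a limit of at most $4/I\le2/T$.

\medskip
\emph{Part (ii): The payoff bound.} Fix any equilibrium. Assign strategies to the grid points of probability zero as well, using $\gamma^\star$ for receivers with $|r|\ge T$ and arbitrary strategies otherwise. Let $W(r,s)$ be the value of $V$ when the strategies of $r$ and $s$ meet. Write $W=W^G+W^B$ for the contributions of good and bad evidence. All three functions are bounded by $D$ in absolute value.

For a grid point $z$, let $z^\pm=z\pm\operatorname{sgn}(z)/n$. Then
\begin{align*}
\sum_{r,s}n|r|\,\pi(r,s)\,[W(r,s)-W(r^+,s)]&\ge0,\\
\sum_{r,s}n|s|\,\pi(r,s)\,[W^G(r,s)-W^G(r,s^+)]&\ge0,\\
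\sum_{r,s}n|s|\,\pi(r,s)\,[W^B(r,s^-)-W^B(r,s)]&\ge0 .
\end{align*}
The first holds because a normal $r$ cannot gain by imitating $r^+$, and a committed $r$ plays as $r^+$ does. The other two hold because no evidence of type $s$ gains by imitating $s^+$ or $s^-$. In the third, the weights $d(e)$ are negative.

Now collect terms. In the first sum, the coefficient of $W(r,s)$ for $r\neq0$ is the difference quotient of $r\pi(r,s)$ between $r$ and an adjacent grid point. For $r>0$, for instance, it is $n[r\pi(r,s)-(r-\frac1n)\pi(r-\frac1n,s)]$. It therefore equals $\partial_r(r\pi)+O(1/n)$. In the same way, for $s\ne0$, the coefficients of $W^G(r,s)$ in the second sum and of $W^B(r,s)$ in the third both equal $\partial_s(s\pi)+O(1/n)$. Only $O(n^2)$ grid points are involved. Of these, $O(n)$ lie on the axes, where the coefficients are bounded. Adding the three inequalities gives
\begin{equation}\label{eq:div}
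\sum_{r,s}W(r,s)\,[\partial_r(r\pi)+\partial_s(s\pi)]\ge-C_0\,n,
\end{equation}
where $C_0$ depends only on $\pi$ and $D$. Direct differentiation yields
\begin{equation}\label{eq:split}
\partial_r(r\pi)+\partial_s(s\pi)=\pi(r,s)+\chi(r)\zeta(r-s)+r\chi'(r)\psi(r-s).
\end{equation}

Suppose the last term is nonzero at $(r,s)$. Then $|r|>T+1$. Also $\chi(r)>0$, because $\chi'$ vanishes at the zeros of $\chi$, so $s$ has positive probability. Every receiver whom $s$ considers possible is within distance $1$ of $r$, and is therefore committed. So $s$ best responds to $\gamma^\star$, and $W(r,s)=V^\star$.

Integration by parts gives $\iint r\chi'(r)\psi(r-s)\,ds\,dr=-I$. Substitute \eqref{eq:split} into \eqref{eq:div}, divide by $n^2$, and pass from Riemann sums to integrals:
\[
n^{-2}\sum_{r,s}\pi(r,s)W(r,s)\ \ge\ IV^\star-DI\int|\zeta|-o(1).
\]
The error term does not depend on the equilibrium. Hence every equilibrium has
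\[
V\ge V^\star-\frac DL\int|\omega'|-o(1).
\]
Choosing $T$ and $L$ large, and then $n$ large, proves (ii).

\medskip
\emph{From payoffs to outcomes.} Consider an equilibrium of an $\varepsilon$-elaboration, with outcome $x$ and $V(x)\ge V^\star-\delta$. Let $y_s(m)$ be the probability that a normal sender $s$ assigns to the acceptance of $m$. Her evidence $e$ is accepted with probability
\[
\max_{m\in M(e)}y_s(m)=\int_0^1\mathbf 1\{y_s(m)>\tau\text{ for some }m\in M(e)\}\,d\tau .
\]
So the outcome conditional on $s$ lies in $X$. It follows that $x$ is within $\varepsilon$ of some $x'\in X$, and $V(x')\ge V^\star-\delta-D\varepsilon$.

Choose $\Delta>0$ such that every suboptimal deterministic mechanism loses at least $\Delta$. A mixture of mechanisms that yields $x'$ puts weight at most $(\delta+D\varepsilon)/\Delta$ on suboptimal ones. Thus $x$ is within $\varepsilon+(\delta+D\varepsilon)/\Delta$ of $X^\star$. Part (i) now implies that $X^\star$ is robust, and part (ii) that it is forced. \qed

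\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

Call an equilibrium of an elaboration \emph{perfect Bayesian} if, after every message $m$, each normal receiver best responds to a belief supported on $\{e:m\in M(e)\}$. It is enough to study such equilibria.

\begin{lmm}\label{lem:pbe}
Suppose every $2\varepsilon$-elaboration has an equilibrium with outcome in a closed set $Z$. Then every finite $\varepsilon$-elaboration has a perfect Bayesian equilibrium with outcome in $Z$.
\end{lmm}

\begin{proof}
With probability $\lambda\in(0,\varepsilon)$, independently of the types, replace the sender by a new type committed to randomizing uniformly over $M(e)$. This gives a $2\varepsilon$-elaboration in which every receiver sees every message with positive probability. Take an equilibrium with outcome in $Z$. Let $\lambda\to0$ along a sequence on which strategies and posteriors converge. The limit has the required properties.
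\end{proof}

\emph{The games.} Shift the sender's payoff so that $a_1=-w$, $a_2=0$, and $a_3=h$, with $w,h>0$. Throughout, $i\in\{1,2\}$ and $j=3-i$. We require
\[
\nu(b)<\theta_1<\nu(f)<\theta_2<\nu(g_i),
\]
and also $\nu(g_i)<\theta_3$ if $K\ge4$. Then no action above $a_3$ is ever optimal. Define the positive numbers
\begin{align*}
\alpha_i&=\frac{p(g_i)(\nu(g_i)-\theta_1)}{p(b)(\theta_1-\nu(b))}, &
N&=\frac{p(f)(\nu(f)-\theta_1)}{p(b)(\theta_1-\nu(b))},\\
c_i&=\frac{p(g_i)(\nu(g_i)-\theta_2)}{p(b)(\theta_2-\nu(b))}, &
\kappa&=\frac{p(f)(\theta_2-\nu(f))}{p(b)(\theta_2-\nu(b))}.
\end{align*}
We further require that, for some $t>0$,
\begin{equation}\label{eq:par}
2t<c_i,\qquad c_i+2t<\alpha_i<\tfrac13,\qquad t(h+w)<\min\{h,w\},\qquad Nt^4>4,\qquad\kappa<1 .
\end{equation}
These conditions define an open set of $(p,\nu)$. To see that it is nonempty, fix $\nu(b)$ and $\nu(g_i)$, and choose $p(g_i)/p(b)$ so that $\alpha_i=\frac14$. Then $0<c_i<\alpha_i$, so a small $t$ satisfies the first three conditions. Take $p(f)/p(b)$ so large that $Nt^4>4$ whenever $\nu(f)\ge(\theta_1+\theta_2)/2$. Finally, take $\nu(f)$ so close to $\theta_2$ that $\kappa<1$.

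Note that \eqref{eq:par} implies $t<\frac1{12}$, and hence
\begin{equation}\label{eq:half}
c_i<\alpha_i<\tfrac12(1-2t).
\end{equation}

On $(g_1,g_2,b,f)$, the vector $d_1$ is a positive multiple of $(\alpha_1,\alpha_2,-1,N)$, and $d_2$ is a positive multiple of $(c_1,c_2,-1,-\kappa)$. For $k\ge3$, all entries of $d_k$ are negative. An upper set that contains some $g_i$ also contains $b$. So among upper sets, $\{f\}$ uniquely maximizes $d_1$, and $\emptyset$ uniquely maximizes $d_k$ for $k\ge2$. The unique commitment outcome $x^\star$ therefore gives $a_2$ to $f$ and $a_1$ to all other evidence. Let $C$ denote a receiver committed to $a_2$ after the message $f$ and to $a_1$ after all others.

In a perfect Bayesian equilibrium, normal receivers take $-w$ after the message $b$ and $0$ after the message $f$. The messages $g_i$ are always on path. Suppose a normal receiver believes that evidence $b$ sends $g_i$ with probability $\beta$, and that evidence $f$ sends it with probability $\varphi$. His mean action $y\in[-w,h]$ after $g_i$ obeys the following rules.
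\begin{enumerate}
\item[(R1)] If $\beta<\alpha_i+N\varphi$, then $y\ge0$. If $\beta>\alpha_i+N\varphi$, then $y=-w$.
\item[(R2)] If $\beta+\kappa\varphi<c_i$, then $y=h$. If $\beta>c_i$, then $y\le0$.
\end{enumerate}

\emph{The first elaboration.} There is one sender type, who is normal. The receiver is $C$ with probability $\varepsilon\in(0,1)$ and is normal otherwise. Take a perfect Bayesian equilibrium, and let $y_i$ be the normal receiver's mean action after $g_i$.

Suppose $y_i>0$. Evidence $b$ then never sends $b$, and by (R2) it sends $g_i$ with probability at most $c_i$. So it sends $g_j$ with probability above $\frac23$. Then (R2) gives $y_j\le0<y_i$, and sending $g_j$ is not optimal. Hence $y_1,y_2\le0$. Because of $C$, both $g_1$ and $g_2$ yield a negative payoff, so evidence $f$ sends $f$.

Suppose now $y_i>-w$. Evidence $b$ again never sends $b$, and by (R1) it sends $g_i$ with probability at most $\alpha_i$. So it sends $g_j$ with probability above $\frac23$. Then (R1) gives $y_j=-w<y_i$, which is again a contradiction. Thus every perfect Bayesian equilibrium has outcome $x^\star$.

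\medskip
\emph{The second elaboration.} Fix a large integer $T$. The prior is proportional to the weights in the following table, for both values of $i$. All other pairs have weight zero.
\begin{center}
\begin{tabular}{llll}
Sender & Receiver & Weight & Range\\ \hline
$O^n$ & $L_i^n$ & $2^n$ & $1\le n\le T$\\
$B_i^n$ & $L_i^n$ & $2^nt$ & $1\le n\le T$\\
$B_j^n$ & $H_i^n$ & $2^nt^2$ & $1\le n\le T$\\
$F_i^n$ & $H_i^n$ & $2^nt^3$ & $0\le n\le T$\\
$F_i^n$ & $L_i^{n+1}$ & $2^nt^4$ & $0\le n<T$\\
$O^n$, $B_1^n$, $B_2^n$ & $C$ & $1$ each & $1\le n\le T$
\end{tabular}
\end{center}
Receiver $H_i^0$ is committed to $h$ after $g_i$, and otherwise acts like $C$. All types other than $C$, $H_1^0$, and $H_2^0$ are normal. The probability of commitment is at most $(3T+2)/2^T$, which tends to zero.

Fix a perfect Bayesian equilibrium. We prove the following statement by induction on $n$.
\begin{quote}
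$(\ast_n)$ For both $i$, the mean action of $H_i^n$ is $h$ after $g_i$ and at most $0$ after $g_j$.
\end{quote}
It holds for $n=0$ by construction. Let $1\le n\le T$ and assume $(\ast_{n-1})$. We omit the superscript $n$.

\medskip
\emph{Step 1: The mean action of $L_i$ after $g_i$ is at least $0$.} Up to a common positive factor, $F_i^{n-1}$ expects at least $h-tw$ from $g_i$, at most $th$ from $g_j$, and $0$ from the message $f$. By \eqref{eq:par}, she sends $g_i$ when she holds $f$. Receiver $L_i$ assigns her probability $(t^4/2)/(1+t+t^4/2)\ge t^4/4$. So $N\varphi>1$ at $g_i$, and (R1) applies.

It follows that each of $O$, $B_1$, and $B_2$ expects more than $-w$ from $g_1$ or from $g_2$. None of them ever sends the message $b$.

\medskip
\emph{Step 2: The mean actions of $L_1$ and $L_2$ are at most $0$ after both $g_1$ and $g_2$.} The two receivers assign the same probability to $O$, and it is at least $1-2t$. So their values of $\beta$ at a given message differ by at most $2t$.

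Suppose one of them has a positive mean after $g_i$. His $\beta$ is at most $c_i$, so both have $\beta<\alpha_i$. By (R1), the two means after $g_i$ have a positive sum. By \eqref{eq:half}, when $O$ holds $b$ she sends $g_i$ with probability below $\frac12$, and therefore $g_j$ with probability above $\frac12$. By \eqref{eq:half} and (R2), both means after $g_j$ are then at most $0$. But $O$ weights $L_1$ and $L_2$ equally, and $C$ treats $g_1$ and $g_2$ alike. So she strictly prefers $g_i$ to $g_j$, a contradiction.

\medskip
\emph{Step 3: Types $O$, $B_1$, and $B_2$ send $f$ when they hold $f$.} We show that each expects a negative payoff from both $g_1$ and $g_2$. For $O$, this follows from Step 2 and the positive probability of $C$.

Type $B_i$ faces $L_i$, $H_j$, and $C$. Suppose she expects at least $0$ from some $g\in\{g_1,g_2\}$, and let $g'$ be the other message. By Step 2, $H_j$ must have a positive mean after $g$. He assigns probability at least $1-t$ to $B_i$. By (R2) and \eqref{eq:half}, when $B_i$ holds $b$ she sends $g$ with probability below $\frac12$, and so $g'$ with probability above $\frac12$. Then $H_j$ has a mean of at most $0$ after $g'$. So $B_i$ expects a negative payoff from $g'$ and would not send it, a contradiction.

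\medskip
\emph{Step 4: The mean action of $L_i$ is $0$ after $g_i$ and $-w$ after $g_j$.} The first claim follows from Steps 1 and 2. Receiver $L_i$ faces only $O$, $B_i$, and $F_i^{n-1}$. By Steps 1 and 3, he has $\varphi=0$ at $g_j$.

When $O$ holds $b$, she sends one of $g_1,g_2$ with probability at least $\frac12$. Say it is $g_2$, the other case being symmetric. By \eqref{eq:half} and (R1), $L_1$ takes $-w$ after $g_2$. So the two means after $g_2$ sum to $-w$. Since $g_2$ is optimal for $O$, the two means after $g_1$ sum to at most $-w$. As $L_1$ has mean $0$ after $g_1$, receiver $L_2$ takes $-w$ after $g_1$.

\medskip
\emph{Step 5: $(\ast_n)$ holds.} Up to a positive factor, the gain of $B_j$ from sending $g_j$ rather than $g_i$ is at least $w-t(h+w)>0$. So she sends $g_j$ when she holds $b$. Receiver $H_i$ assigns her probability at least $1-t$. By Step 3, he has $\beta+\kappa\varphi\le2t<c_i$ at $g_i$. At $g_j$ he has $\beta\ge1-t>c_j$. Now (R2) gives $(\ast_n)$, which completes the induction.

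\medskip
\emph{Conclusion.} Let $\Sigma=\sum_{n=1}^T2^n$. The receivers $L_1^1,\dots,L_1^T$ have total weight at least $\Sigma$. All weights together sum to at most $2\Sigma/(1-t)+3T+2$. For large $T$, these receivers therefore have probability above $\frac13$. By Step 4 they take $a_2$ after $g_1$, which is the only message available to evidence $g_1$. So every perfect Bayesian equilibrium of the second elaboration has $x_1(g_1)\ge\frac13$.

Suppose an outcome $x$ were robust to elaborations. Apply Lemma \ref{lem:pbe} to arbitrarily small closed balls around $x$. The first elaboration gives $x=x^\star$, and so $x_1(g_1)=0$. The second gives $x_1(g_1)\ge\frac13$. Hence no outcome is robust. \qed

\end{document}
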